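\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{On the asymptotics of wide networks:\\ a short proof by correlated replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dyer and Gur-Ari conjectured a bound on the correlation functions of a wide network and its parameter derivatives. Aitken and Gur-Ari proved it for polynomial activations, using a diagrammatic expansion. We give a one-page proof of their theorem in which the network is neither expanded in its weights nor explicitly differentiated. Each factor of the correlation function receives its own copy of the weights, so that contracted derivatives become derivatives with respect to the covariance of the copies. The bound then follows from one count of repeated neuron indices. In an appendix, the same count proves the conjecture for smooth activations such as tanh, sigmoid and softplus.
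\end{abstract}

\section{Introduction}

At infinite width, a randomly initialized network is a Gaussian process \cite{lee}, and its training under gradient flow is governed by a constant kernel \cite{ntk}. To apply this picture at a finite width $n$, one needs to know how quickly the corrections decay with $n$.

Dyer and Gur-Ari \cite{dg} expressed these corrections through \emph{correlation functions} of the network output $f_\theta(x)$. With $\partial_\mu:=\partial/\partial\theta^\mu$, two examples are
\begin{align*}
C_{2,1}&:=\sum_\mu\E_\theta\big[\partial_\mu f_\theta(x_1)\,\partial_\mu f_\theta(x_2)\big],\\
C_{4,2}&:=\sum_{\mu,\nu}\E_\theta\big[\partial_\mu\partial_\nu f_\theta(x_1)\,\partial_\mu f_\theta(x_2)\,\partial_\nu f_\theta(x_3)\,f_\theta(x_4)\big].
\end{align*}
The first is the mean of the Neural Tangent Kernel (NTK), and the second appears in its time derivative. They conjectured a rule that bounds every such quantity by a power of $n$.

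\paragraph{Review of the conjecture.}
A correlation function with $m$ factors has the form
\begin{equation}\label{eq:C}
C(x_1,\dots,x_m)=\sum_{\rm indices}\E_\theta\big[\partial^{k_1}f_\theta(x_1)\cdots\partial^{k_m}f_\theta(x_m)\big].
\end{equation}
The symbol $\partial^k$ stands for $k\ge0$ parameter derivatives. Each derivative index occurs exactly twice and is summed over all parameters, which are independent standard Gaussians.

\begin{defn}
The \emph{cluster graph} $G$ of $C$ has vertices $1,\dots,m$. Each summed index gives an edge $IJ$, where $I$ and $J$ are the factors in which it occurs. The connected components of $G$ are called \emph{clusters}. We write $n_e$ and $n_o$ for the numbers of clusters of even and of odd size.
\end{defn}

We keep loops and repeated edges, which have no effect on the clusters. The conjecture asserts that $C=\cO(n^{n_e+(n_o-m)/2})$. For instance, it gives $C_{2,1}=\cO(1)$ and $C_{4,2}=\cO(n^{-1})$.

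\paragraph{Our contribution.}
We give a new proof of the main theorem of Aitken and Gur-Ari \cite{ag}.

\begin{theorem}\label{thm:main}
Consider a fully-connected network with $L$ hidden layers of width $n$ and polynomial activations. As $n\to\infty$ with everything else fixed, each of its correlation functions satisfies
\[
C(x_1,\dots,x_m)=\cO\big(n^{n_e+(n_o-m)/2}\big).
\]
\end{theorem}

The proof in \cite{ag} expands the network into forests of weights and sums over the pairings of all these weights. It shows that derivatives force certain pairs, and it bounds each pairing by an induction with separate cases for input, hidden and output weights. We need none of these steps. All correlation functions with $m$ factors are derivatives of one polynomial $Z(Q)$ in an $m\times m$ matrix, and we only track which entries of $Q$ can occur together in it. This information is a partition of $\{1,\dots,m\}$, whatever the depth, the degrees of the activations or the number of derivatives. The only result we quote is Isserlis' formula for Gaussian moments.

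Since the method does not expand the network in its weights, it also reaches beyond polynomials.

\begin{theorem}\label{thm:smooth}
The bound of Theorem~\ref{thm:main} holds for all smooth activations whose derivatives of each order $k\ge0$ grow at most polynomially.
\end{theorem}

To our knowledge, this was previously known for general correlation functions only with one hidden layer \cite{dg}. We prove it in Appendix~\ref{app:smooth}, which is not used for Theorem~\ref{thm:main}.

\paragraph{Related work.}
The closest work is \cite{ag}, the only earlier proof of Theorem~\ref{thm:main} that we know of. The observation that a contracted pair of derivatives acts like a covariance comes from \cite{dg}, and so does the count of even and odd clusters that ends our proof. We use that observation in the form of Price's theorem \cite{price,voigt}. Mu\c{c}a Cirone, Hamdan and Salvi \cite{chs} give a systematic tree and genus expansion for polynomial networks. It offers a neater way to count powers of $n$, while retaining the trees and the pairings of weights.

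Conditioning on one layer at a time is standard \cite{lee,yaida}. Hanin \cite{hanin} uses it, together with the fact that the conditional covariance is an average over neurons, to bound cumulants of the output and of its \emph{input} derivatives. Our Lemma~\ref{lem:layers} is an elementary version of that mechanism. Copies of a network with correlated weights appear in Avidan, Li and Sompolinsky \cite{als}, where they relate the NTK to the Gaussian process kernel at infinite width. What we add is the use of a free covariance matrix for $m$ copies at finite width, which brings arbitrary contractions of \emph{parameter} derivatives within reach of the layerwise argument. Particular families of correlation functions with non-polynomial activations are studied in \cite{hy,littwin,ryh,gmg}.

\section{Theoretical results}

We first introduce the replicas and illustrate them on a shallow network. Section~\ref{sec:proof} then proves Theorem~\ref{thm:main} in full.

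\paragraph{Notation.}
For an input $x\in\bR^d$ and polynomials $\phi^{(1)},\dots,\phi^{(L)}$, applied entrywise, the network is
\begin{gather*}
z^{(1)}=d^{-1/2}Ux,\qquad z^{(\ell)}=n^{-1/2}W^{(\ell)}x^{(\ell-1)}\quad(2\le\ell\le L),\\
x^{(\ell)}=\phi^{(\ell)}(z^{(\ell)})\in\bR^n,\qquad f_\theta(x)=n^{-1/2}V^Tx^{(L)}.
\end{gather*}
The vector $\theta$ lists the entries of $U,W^{(2)},\dots,W^{(L)},V$.\footnote{As in \cite{ag}, layer $\ell$ may instead have width $\alpha^{(\ell)}n$ with $\alpha^{(\ell)}$ fixed. One then replaces $n$ by this width in that layer's sums and normalization, and only the constants change.}

Given a positive semidefinite $m\times m$ matrix $Q$, let the \emph{replicas} $\theta_1,\dots,\theta_m$ be centered, jointly Gaussian parameter vectors with $\E_Q[\theta_I^\mu\theta_J^\nu]=Q_{IJ}\delta^{\mu\nu}$. Replica $I$ is run on the input $x_I$, and we denote its neurons by $z^{(\ell)}_{I,i}$ and $x^{(\ell)}_{I,i}$. Set
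\[
Z(Q):=\E_Q\big[f_{\theta_1}(x_1)\cdots f_{\theta_m}(x_m)\big].
\]
When $Q$ is the all-ones matrix $\one$, the replicas all equal one standard Gaussian vector. We treat $Q_{IJ}=Q_{JI}$ as a single variable, and write
\[
\partial_{IJ}:=(1+\delta_{IJ})\frac{\partial}{\partial Q_{IJ}},\qquad \partial_G:=\prod_{\text{edges }IJ\text{ of }G}\partial_{IJ}.
\]

Isserlis' formula \cite{isserlis} says that, for centered jointly Gaussian $X_1,\dots,X_k$, not necessarily distinct,
\begin{equation}\label{eq:iss}
\E[X_1\cdots X_k]=\sum_{\pi}\prod_{\{a,b\}\in\pi}\E[X_aX_b],
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into pairs. In particular, the mean of a polynomial in such variables is a polynomial in their covariances. So $Z$ is a polynomial in $Q$, and $\partial_GZ$ makes sense at singular matrices too.

\subsection{Examples}

\paragraph{One hidden layer.}
Take $L=1$ and $m=4$. For a set $S$ of replicas, the one-neuron moment $M_S:=\E_Q\prod_{I\in S}x^{(1)}_{I,1}$ involves only the $Q_{IJ}$ with $I,J\in S$. Averaging over the output weights leaves a sum over two neuron indices, which are either distinct or equal. Hence
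\begin{equation}\label{eq:ex}
Z(Q)=Q_{12}Q_{34}\Big[\Big(1-\frac1n\Big)M_{12}M_{34}+\frac1n M_{1234}\Big]+(2\leftrightarrow3)+(2\leftrightarrow4).
\end{equation}

\paragraph{Adding derivatives.}
Lemma~\ref{lem:price} below gives $C_{4,2}=\partial_{12}\partial_{13}Z(\one)$. None of the terms of order one in \eqref{eq:ex} contains both $Q_{12}$ and $Q_{13}$. The derivatives remove them all, so $C_{4,2}=\cO(n^{-1})$.

\paragraph{Intuition.}
The output layer groups the replicas into $m/2$ pairs. Two groups can only be joined when two neuron indices coincide, and each coincidence costs a factor $1/n$. A term survives $\partial_G$ only if enough groups have been joined to put each cluster inside one of them.

\subsection{Main result}\label{sec:proof}

The first lemma is Price's theorem \cite{price}, applied to the replicas.

\begin{lemma}\label{lem:price}
A correlation function with cluster graph $G$ equals $\partial_GZ(\one)$.
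\end{lemma}

\begin{proof}
Let $\nabla_I$ be the gradient in $\theta_I$. Every polynomial $\Psi(\theta_1,\dots,\theta_m)$ satisfies
\begin{equation}\label{eq:price}
\partial_{IJ}\,\E_Q[\Psi]=\E_Q[\nabla_I\cdot\nabla_J\Psi].
\end{equation}
Indeed, the generating function $\Psi=\exp(\sum_It_I\cdot\theta_I)$ has mean $\exp(\frac12\sum_{I,J}Q_{IJ}\,t_I\cdot t_J)$, so for it both sides equal $(t_I\cdot t_J)\E_Q[\Psi]$. Comparing Taylor coefficients in $t$ gives \eqref{eq:price} for all monomials. Now start from $\Psi=\prod_If_{\theta_I}(x_I)$ and apply \eqref{eq:price} once for each edge of $G$. At $Q=\one$ the result is \eqref{eq:C}.
\end{proof}

To study $Z$, define the $m\times m$ kernels
\begin{equation}\label{eq:K}
K^{(0)}_{IJ}:=Q_{IJ}\,\frac{x_I\cdot x_J}{d},\qquad
K^{(\ell)}_{IJ}:=Q_{IJ}\,\frac1n\sum_{i=1}^nx^{(\ell)}_{I,i}x^{(\ell)}_{J,i}.
\end{equation}
Each pre-activation is linear in its own row of weights, so:
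\begin{itemize}
\item[$(*)$] Given the earlier layers of all replicas, the vectors $(z^{(\ell)}_{1,i},\dots,z^{(\ell)}_{m,i})$, $i=1,\dots,n$, are independent with law $\cN(0,K^{(\ell-1)})$. Given all hidden layers, the vector of outputs has law $\cN(0,K^{(L)})$.
\end{itemize}

Let $\pi$ be a partition of $\{1,\dots,m\}$, with $|\pi|$ blocks. A polynomial in a symmetric $m\times m$ matrix is \emph{$\pi$-local} if it uses only entries $IJ$ with $I$ and $J$ in the same block. A \emph{coarsening} of $\pi$ is a partition whose blocks are unions of blocks of $\pi$.

\begin{lemma}\label{lem:layers}
Let $P$ be a fixed $\pi$-local polynomial and $0\le\ell\le L$. Then $\E_Q[P(K^{(\ell)})]$ is a linear combination of finitely many $n$-independent polynomials in $Q$. Each of them is $\tau$-local for some coarsening $\tau$ of $\pi$, and has coefficient $\cO(n^{|\tau|-|\pi|})$.
\end{lemma}

\begin{proof}
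We use induction on $\ell$, and may assume that $P(K)=K_{I_1J_1}\cdots K_{I_kJ_k}$. For $\ell=0$, $P(K^{(0)})$ is a constant multiple of $P(Q)$, and we take $\tau=\pi$. For $\ell\ge1$,
\[
P(K^{(\ell)})=P(Q)\,n^{-k}\sum_{i_1,\dots,i_k}\ \prod_{a=1}^kx^{(\ell)}_{I_a,i_a}x^{(\ell)}_{J_a,i_a}.
\]
Sort the tuples $(i_1,\dots,i_k)$ by their pattern of equalities. Fix a pattern with $b$ distinct values; it is shared by at most $n^b$ tuples. Starting from $\pi$, whenever an index $i_a$ repeats an earlier value, first taken by $i_{a'}$, merge the block containing $I_a,J_a$ with the block containing $I_{a'},J_{a'}$. There are $k-b$ repeats, so the resulting partition $\sigma$ satisfies
\begin{equation}\label{eq:merge}
|\sigma|\ge|\pi|-(k-b).
\end{equation}

By $(*)$, the mean of the product given the earlier layers factors over the $b$ neurons. The replicas that occur at any one neuron lie in one block of $\sigma$, so by \eqref{eq:iss} that neuron contributes a polynomial in the entries of $K^{(\ell-1)}$ within this block. The conditional mean is therefore $R(K^{(\ell-1)})$, where $R$ is $\sigma$-local, independent of $n$, and the same for all tuples with this pattern. By \eqref{eq:merge}, the pattern contributes
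\[
c_n\,P(Q)\,\E_Q[R(K^{(\ell-1)})],\qquad 0\le c_n\le n^{b-k}\le n^{|\sigma|-|\pi|}.
\]
By induction, the last expectation is a combination of $\tau$-local polynomials, for coarsenings $\tau$ of $\sigma$, with coefficients $\cO(n^{|\tau|-|\sigma|})$. Since $P(Q)$ is also $\tau$-local, the lemma follows.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
By $(*)$ and \eqref{eq:iss},
\begin{equation}\label{eq:top}
Z(Q)=\E_Q[h(K^{(L)})],\qquad h(K):=\sum_\pi\prod_{\{I,J\}\in\pi}K_{IJ},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ into $m/2$ pairs. (For odd $m$ there are none, and $C=0$.) By Lemma~\ref{lem:layers}, $Z$ is a combination of fixed $\tau$-local polynomials with coefficients $\cO(n^{|\tau|-m/2})$, where every block of $\tau$ has even size.

By Lemma~\ref{lem:price}, $C=\partial_GZ(\one)$. The operator $\partial_G$ annihilates a $\tau$-local polynomial unless every edge of $G$ lies within a block, that is, unless every block is a union of clusters. Having even size, each block then contains an even cluster or at least two odd clusters. So $|\tau|\le n_e+n_o/2$ in every surviving term, and $C=\cO(n^{n_e+n_o/2-m/2})$.
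\end{proof}

\section{Discussion}

The proof treats the derivatives and the width separately. Lemma~\ref{lem:price} holds for any polynomial function of Gaussian parameters and makes no reference to width. Lemma~\ref{lem:layers} concerns only the forward pass and makes no reference to derivatives. The exponent records how many merges are needed to turn $m/2$ pairs into blocks that are unions of clusters.

Polynomial activations serve only to keep every function in the argument polynomial, and Appendix~\ref{app:smooth} removes this restriction. Our results do not cover non-smooth activations such as ReLU, or non-Gaussian initialization. We have also not tracked how the constants grow with depth.

\appendix

\section{Smooth activations}\label{app:smooth}

Here we prove Theorem~\ref{thm:smooth}. Bounds on derivatives take the place of local polynomials, and the count \eqref{eq:merge} is unchanged.

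Call a smooth function \emph{tame} if it and each of its derivatives grow at most polynomially. Sums, products and compositions of tame functions are tame. Identity \eqref{eq:price} holds for tame $\Psi$ and positive definite $Q$: the Gaussian density satisfies $\partial_{IJ}p_Q=\nabla_I\cdot\nabla_Jp_Q$, as its Fourier transform shows, and we may integrate by parts.

\begin{proof}[Proof (Theorem~\ref{thm:smooth})]
Let $Q$ range over the positive definite matrices with all $|Q_{IJ}|<2$, and let $0<\varepsilon\le1$. To keep the kernels nonsingular, add independent $\cN(0,\varepsilon)$ noise to every pre-activation and output of every replica. Let $Z_\varepsilon(Q)$ be the mean of the product of the resulting outputs. For fixed $n$,
\begin{equation}\label{eq:limit}
C=\lim_{\varepsilon\to0,\ Q\to\one}\partial_GZ_\varepsilon(Q).
\end{equation}
To see this, apply \eqref{eq:price} for each edge. Then write $\theta_I=\sum_J(Q^{1/2})_{IJ}g_J$ and write the noise as $\sqrt\varepsilon\,\xi$, with $g,\xi$ independent standard Gaussians. The integrand is continuous in $(Q,\varepsilon)$ up to $(\one,0)$ and is bounded by a fixed polynomial in $(g,\xi)$, so dominated convergence applies.

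For $z\in\bR^{m\times n}$, put $Y^{(\ell)}_{IJ}(z):=\frac1n\sum_i\phi^{(\ell)}(z_{I,i})\phi^{(\ell)}(z_{J,i})$. Also put $Y^{(0)}_{IJ}:=x_I\cdot x_J/d$. For positive definite $K$ and positive semidefinite $Y$, start from $F_L(Q,K):=h(K)$ and define
\[
\widehat F_\ell(Q,Y):=F_\ell(Q,\varepsilon\,\mathrm{Id}+Q\circ Y),\qquad
F_{\ell-1}(Q,K):=\E\big[\widehat F_\ell(Q,Y^{(\ell)}(z))\big].
\]
The columns of $z$ are independent $\cN(0,K)$ vectors, and $\circ$ is the entrywise product. The matrix $Q\circ Y$ is positive semidefinite, so the formula for $\widehat F_\ell$ makes sense in a neighborhood of each such $(Q,Y)$. The noise adds $\varepsilon\,\mathrm{Id}$ to each covariance in $(*)$, and therefore $Z_\varepsilon(Q)=\widehat F_0(Q,Y^{(0)})$. If $m$ is odd, then $h=0$ and $C=0$. Assume from now on that $m$ is even.

Let $A$ be a list of edges on $\{1,\dots,m\}$, with loops allowed. Say that a partition \emph{fits} $A$ if its blocks have even size and each edge of $A$ lies within a block. Define
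\[
s(A):=\max\{|\pi|:\pi\text{ fits }A\}-m/2.
\]
The last step in the proof of Theorem~\ref{thm:main} shows that $s(G)\le n_e+(n_o-m)/2$. Call a function $F(Q,K)$ \emph{good} if it is smooth and, for all lists $A$ and $B$,
\begin{equation}\label{eq:good}
\big|\partial^Q_A\partial^K_BF(Q,K)\big|\le c\,n^{s(A\cup B)}(1+\|K\|)^c.
\end{equation}
Superscripts indicate the matrix being differentiated. Here and below, $c$ may depend on $A$ and $B$ but not on $n,\varepsilon,Q,K$. By \eqref{eq:limit}, it suffices to show that $\widehat F_0$ is good, with $Y$ in the role of $K$. This follows from three steps.

\medskip\noindent\textbf{$F_L$ is good.}
It is a fixed polynomial. Its derivative in \eqref{eq:good} vanishes unless $A$ is empty and some partition into pairs fits $B$, in which case $s(A\cup B)=0$.

\medskip\noindent\textbf{If $F_\ell$ is good, so is $\widehat F_\ell$.}
Entry $IJ$ of $Q\circ Y$ depends only on $Q_{IJ}$ and $Y_{IJ}$. Hence $\partial_A^Q\partial_B^Y\widehat F_\ell$ is a finite sum of derivatives of $F_\ell$ multiplied by fixed monomials in $Q$ and $Y$. Each of these derivatives involves exactly the edges of $A\cup B$, up to multiplicity, and $s$ ignores multiplicity.

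\medskip\noindent\textbf{If $\widehat F_\ell$ is good, so is $F_{\ell-1}$.}
For fixed $n$, the function $\Psi(z):=\partial_A^Q\widehat F_\ell(Q,Y^{(\ell)}(z))$ is tame, uniformly in $Q$. So $F_{\ell-1}$ is smooth. For $B=(I_1J_1,\dots,I_kJ_k)$, identity \eqref{eq:price} applied to $z$ gives
\begin{equation}\label{eq:tuples}
\partial_A^Q\partial_B^KF_{\ell-1}=\sum_{i_1,\dots,i_k}\E\bigg[\Big(\prod_{a=1}^k\frac{\partial^2}{\partial z_{I_a,i_a}\,\partial z_{J_a,i_a}}\Big)\Psi\bigg].
\end{equation}
Fix a tuple with $b$ distinct values. By the chain rule, its integrand is a linear combination of terms
\begin{equation}\label{eq:chain}
\big(\partial_A^Q\partial_H^Y\widehat F_\ell\big)(Q,Y^{(\ell)}(z))\ \prod_{t=1}^rD_tY^{(\ell)}_{e_t}(z),\qquad H=(e_1,\dots,e_r),
\end{equation}
where the $e_t$ are edges and the $2k$ derivatives have been split into nonempty groups $D_1,\dots,D_r$. The number of terms and their coefficients are bounded independently of $n$.

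The factor $D_tY^{(\ell)}_{e_t}$ vanishes unless all derivatives in $D_t$ have the same neuron index $j_t$ and have their replica indices in $e_t$. In that case it is $1/n$ times a fixed tame function of column $j_t$ of $z$. By Minkowski's inequality, each moment of $\|Y^{(\ell)}(z)\|$ is bounded by a polynomial in $\|K\|$, uniformly in $n$. H\"older's inequality and \eqref{eq:good} now bound the absolute mean of \eqref{eq:chain} by $c\,n^{s(A\cup H)-r}(1+\|K\|)^c$.

In a nonzero term, $j_1,\dots,j_r$ take exactly $b$ distinct values. Choose a partition attaining $s(A\cup H)$, and merge the blocks containing $e_t$ and $e_{t'}$ whenever $j_t=j_{t'}$. As in \eqref{eq:merge}, at most $r-b$ blocks are lost. The new partition still fits $A$. It also fits $B$, because for each $a$ there are $t,t'$ with $I_a\in e_t$, $J_a\in e_{t'}$ and $j_t=j_{t'}=i_a$. Thus
\[
s(A\cup H)-r\le s(A\cup B)-b.
\]
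There are $\cO(n^b)$ tuples with $b$ distinct values, so summing in \eqref{eq:tuples} gives \eqref{eq:good} for $F_{\ell-1}$.
\end{proof}

\end{document}
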